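# Broadcast Channel Games: The Worst-Case Sum Rate Cost of a Common Shadow Price Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish receivers of a Gaussian MIMO broadcast channel (BC) with dirty paper coding play a game with a coupled constraint. This paper determines how much of the capacity a regulator can secure at a normalized equilibrium of that game. The regulator knows the channels and chooses the encoding order, Rosen's weights and any convex constraint on the total transmit covariance that respects the power limit. Let there be $n$ transmit antennas and $K$ receivers with at most $N$ antennas each. The worst-case ratio of the sum capacity to the best equilibrium sum rate, over all channels and powers, is shown to be $\Theta(1+\log\min\{n,K,N\})$. When $N\ge\min\{n,K\}$, its limit as the capacity grows is exactly the harmonic number $1+\frac12+\dots+\frac1{\min\{n,K\}}$. With the sum power constraint alone, the worst-case ratio is $\min\{n,K\}$. Contrary to earlier claims, the equilibria of the sum power game need not be Pareto-optimal, and their rates can differ from those of the dual multiple access game. For weighted sum rates and an unbounded number of receivers, the worst-case ratio is $n$ even under the best regulation.

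## I. Introduction

A transmitter that serves independently owned receivers may be unable to dictate how each of them is served. It can instead announce a rule common to all of them and let each choose its own signal. Whether such a rule can bring the system close to capacity is the basic question about decentralized operation of the downlink.

Game theoretic studies of the multiple access channel (MAC), such as [7], [8], mostly give each user a private power budget. In the BC the budget is shared. Yerramalli, Jain and Mitra [1], [2] therefore modeled the BC as a generalized Nash equilibrium problem and studied its normalized equilibria (NoEs) in the sense of Rosen [3], first under a covariance constraint and then under a sum power constraint. At an NoE all players face the same shadow price up to a scalar weight, so a regulator can enforce the outcome by a tax [4]. Theorems 5 and 6 of [1] assert that every NoE of the sum power game is Pareto-optimal, and that the BC and its dual MAC have the same equilibrium rates. Both assertions fail with two transmit antennas (Section III). The efficiency of this form of regulation thus remains to be determined.

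Prices tailored to each user are better understood. Interference pricing [9] charges a user for the harm it does to the others. The polite water-filling theorem of Liu, Liu, Xiang and Luo [10] shows that Pareto-optimal covariances are water-filling solutions against user-specific matrices. For a single price, the only general guarantee known to us comes from serving one receiver, which loses a factor of at most $\min\{n,K\}$ of the sum capacity by a result of Jindal and Goldsmith [11]. Common prices have been compared with optimal mechanisms in auction theory [13], and a logarithmic gap between welfare and buyers' surplus is familiar from money burning [14]. Those models have no counterpart of interference between non-orthogonal beams.

In this paper the regulator knows the channels and may use any convex constraint on the total transmit covariance within the power limit, any positive weights and any encoding order. Our main result, Theorem 2, is that the worst-case loss in sum rate is of order $1+\log\min\{n,K,N\}$. The upper bound holds for every channel at every power. In particular, if the receivers have boundedly many antennas, one price matrix secures a constant fraction of the sum capacity, however large the array and the population are. The lower bound holds against every regulation of this kind. Theorem 3 gives the exact constant at large capacity when $N\ge\min\{n,K\}$. Two further results delimit the main one. Under the sum power constraint alone the worst-case loss is $\min\{n,K\}$ (Theorem 1). For weighted sum rates with arbitrarily many receivers it is $n$ under any regulation (Theorem 4).

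The difficulty is that a receiver with several antennas uses every mode that the price makes profitable, including weak modes that jam other receivers. We build a price from the dual MAC for which the total interference has a bound that does not depend on the channel gains. We then stack such prices on widely separated scales.

Section II defines the game and characterizes its equilibria. Section III treats the sum power constraint. Section IV proves the main result, and Section V finds the exact constant. Section VI considers weighted sum rates, and Section VII concludes.

## II. Preliminaries

Logarithms are natural, $|X|$ is the determinant of a matrix $X$, $\|X\|$ is its operator norm, and $X^*$ is its conjugate transpose. Write $\mathcal H_t=\sum_{i\le t}1/i$, with $\mathcal H_0=0$. For $X\succeq0$ with eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, put $\ell(X)=\sum_i\log_+\lambda_i(X)$, where $\log_+=\max\{\log,0\}$. The function $w(x)=\max\{1-1/x,0\}$, with $w(0)=0$, is applied to matrices through their eigenvalues.

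### A. Signal Model and the BC Game

Receiver $k$ observes $y_k=H_kx+z_k$, where $z_k\sim\mathcal{CN}(0,I)$ and the complex matrix $H_k$ has $n$ columns and at most $N$ rows. We assume that some $H_k$ is nonzero. Receiver $k$ chooses the covariance $Q_k\succeq0$ of its own signal. The total $S=\sum_kQ_k$ must satisfy $\operatorname{Tr}S\le P$.

The transmitter uses dirty paper coding. Write $j\prec k$ if $j$ is encoded after $k$, and let $J_k=\sum_{j\prec k}Q_j$. As in [1], the utility of receiver $k$ is its rate

$$v_k(Q_k,Q_{-k})=\log\frac{|I+H_k(J_k+Q_k)H_k^*|}{|I+H_kJ_kH_k^*|}.$$

For $\gamma_1\ge\dots\ge\gamma_K\ge\gamma_{K+1}=0$, the maximum of the weighted sum rate over the capacity region is [5], [6]

$$C_\gamma=\max_{U_k\succeq0,\ \sum_k\operatorname{Tr}U_k\le P}\ \sum_{k}(\gamma_k-\gamma_{k+1})\log\Big|I+\sum_{j\le k}H_j^*U_jH_j\Big|.\tag{1}$$

Other nonzero vectors $\gamma\ge0$ are covered by relabeling.

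**Definition 1.** A *regulation* consists of an encoding order, weights $r_k>0$, and a nonempty closed convex set $\mathcal S\subseteq\{S\succeq0:\operatorname{Tr}S\le P\}$. A profile $Q$ with $\sum_kQ_k\in\mathcal S$ is an *NoE* if it maximizes $\sum_kr_kv_k(B_k,Q_{-k})$ over all $B_k\succeq0$ with $\sum_kB_k\in\mathcal S$.

Let $R^\star_\gamma$ be the supremum of $\sum_k\gamma_kv_k$ over all regulations and their NoEs. Let $R^0_\gamma$ be the same supremum with $\mathcal S=\{S\succeq0:\operatorname{Tr}S\le P\}$, which is the *sum power game* of [1]. We omit $\gamma$ when all its entries equal one.

Every NoE is a generalized Nash equilibrium (GNE), meaning that no receiver gains from a feasible unilateral change.

### B. Characterization of NoEs by a Price Matrix

**Definition 2.** Fix an order, weights $r_k>0$ and a matrix $M\succeq0$. The *price equilibrium* is the profile $Q_k=M^{1/2}X_kM^{1/2}$ in which each $X_k\succeq0$ maximizes $r_kv_k-\operatorname{Tr}X_k$, given $J_k$. It is *feasible* if $\operatorname{Tr}S\le P$.

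When $M$ is invertible, receiver $k$ pays the tax $\operatorname{Tr}(M^{-1}Q_k)/r_k$. Directions in the kernel of $M$ are forbidden.

The price equilibrium is unique and is found in one pass, starting from the receiver encoded last. Indeed, for any $\Phi$ with $\Phi\Phi^*=r_kM$, water-filling gives

$$Q_k=\Phi\,w(F_k)\,\Phi^*,\qquad v_k=\ell(F_k),\qquad F_k=\Phi^*H_k^*(I+H_kJ_kH_k^*)^{-1}H_k\Phi .\tag{2}$$

By the polar decomposition, the choice of $\Phi$ does not affect $Q_k$. The first-order condition is

$$\Phi^*H_k^*\big(I+H_k(J_k+Q_k)H_k^*\big)^{-1}H_k\Phi\preceq I.\tag{3}$$

A sufficiently small $r_k$ gives $Q_k=0$. We then say that $k$ is *excluded*.

We will also use the bound

$$v_k\ge\ell(r_kH_kMH_k^*)-\operatorname{Tr}(H_kJ_kH_k^*).\tag{4}$$

To see this, put $Y=I+H_kJ_kH_k^*$ and $X=Y^{-1/2}r_kH_kMH_k^*Y^{-1/2}$, so that $v_k=\ell(X)$. Horn's inequality [18, Thm. 3.3.4] gives

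$$\prod_{i\le t}\lambda_i(Y^{1/2}XY^{1/2})\le\prod_{i\le t}\lambda_i(X)\lambda_i(Y)\quad\text{for every }t.$$

Hence $\ell(Y^{1/2}XY^{1/2})\le\ell(X)+\log|Y|$, and $\log|Y|\le\operatorname{Tr}(Y-I)$.

**Proposition 1.** The rate vectors of NoEs, over all regulations, are exactly the rate vectors of feasible price equilibria.

*Proof:* Given a feasible price equilibrium, take

$$\mathcal S=\Big\{M^{1/2}XM^{1/2}:\ X\succeq0,\ \operatorname{Tr}X\le\sum_k\operatorname{Tr}X_k\Big\}\cap\{S:\operatorname{Tr}S\le P\}.$$

If $\sum_kB_k\in\mathcal S$, then $B_k=M^{1/2}X_k'M^{1/2}$ for some $X_k'\succeq0$ with $\sum_k\operatorname{Tr}X_k'\le\sum_k\operatorname{Tr}X_k$. Adding the optimality inequalities of the receivers shows that $Q$ is an NoE.

Conversely, let $Q$ be an NoE. Work on the span of the ranges of the members of $\mathcal S$, where $\mathcal S$ contains a positive definite matrix. The function

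$$\varphi(X)=\max\Big\{\sum_kr_kv_k(B_k,Q_{-k}):B_k\succeq0,\ \sum_kB_k=X\Big\}$$

is finite and concave on the positive semidefinite cone, and $S$ maximizes it over $\mathcal S$. The interior of the cone meets the relative interior of $\mathcal S$. By the sum rule for subdifferentials [17, Thm. 23.8], $\varphi$ therefore has a supergradient $\Lambda$ at $S$. It follows that each $Q_k$ maximizes $r_kv_k(B,Q_{-k})-\operatorname{Tr}(\Lambda B)$ over $B\succeq0$.

These maxima are finite, so $\Lambda\succeq0$ and every $H_k$ vanishes on $\ker\Lambda$. Compressing the $Q_k$ to the range of $\Lambda$ changes no rate or payment and does not increase the power. The result is the price equilibrium in which $M$ is the pseudo-inverse of $\Lambda$. ∎

## III. Efficiency of the Sum Power Game

Suppose that the receivers have one antenna each, with $H_k=h_k^*$. Put $\kappa_k=h_k^*Mh_k$. If $\kappa_k=0$, then $Q_k=0$. Otherwise put $e_k=M^{1/2}h_k/\sqrt{\kappa_k}$. By (2),

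$$Q_k=x_kM^{1/2}e_ke_k^*M^{1/2}\quad\text{for some }x_k\ge0.\tag{5}$$

If all $h_k$ are nonzero, every GNE of the sum power game also has this form with $M=I$, since the best use of a given power is the matched beam.

**Lemma 1.** Consider a profile of the form (5) with $\operatorname{Tr}S\le P$. Let $T$ be a set of receivers such that $\kappa_k>0$, $\|h_k\|^2\le\rho$ and $|e_j^*e_k|^2\ge\theta>0$ for all $j,k\in T$. Then

$$\sum_{k\in T}v_k\le\log(1+\rho P)+|T|\log(1/\theta).$$

*Proof:* We may assume that $x=\sum_{j\in T}x_j>0$. For $j,k\in T$ we have $h_k^*Q_jh_k\ge\theta x_j\kappa_k$. Summing over $j$ gives $\theta\kappa_k\le c$, where $c=\rho P/x$. With $y_k=\sum_{j\in T,\,j\prec k}x_j$,

$$v_k\le\log\Big(1+\frac{x_k\kappa_k}{1+\theta\kappa_ky_k}\Big)\le\log\frac1\theta+\log\frac{1+c(y_k+x_k)}{1+cy_k}.$$

The last terms telescope to $\log(1+cx)$. ∎

**Theorem 1.** For every channel and every $\gamma$, $C_\gamma\le\min\{n,K\}\,R^0_\gamma$. For given $n$ and $K$, the supremum of $C/R^0$ equals $\min\{n,K\}$, already with single-antenna receivers.

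*Proof:* Choose an order and powers $p_k$ with sum $P$, where $p_k=0$ if $H_k=0$. Let the receivers water-fill these powers in turn. This is a price equilibrium with $M=I$ and suitable weights. By the first part of the proof of Proposition 1, it is an NoE of the sum power game. Giving all the power to one receiver yields $C_\gamma\le KR^0_\gamma$.

Next put $g_k=\|H_k\|^2$. Water-filling does at least as well as a beam along the top singular vector, so

$$v_k\ge\log\Big(1+\frac{g_kp_k}{1+g_k\sum_{j\prec k}p_j}\Big).$$

Thus $R^0_\gamma$ is at least the weighted sum capacity of the scalar BC with gains $g_k$. Apply (1) to both channels and use $\log|I+X|\le n\log(1+\operatorname{Tr}X)$. This gives $C_\gamma\le nR^0_\gamma$.

For tightness, take pairwise non-orthogonal unit vectors $h_k$ spanning $\min\{n,K\}$ dimensions, and let $P\to\infty$. Then $C\ge\min\{n,K\}\log P-O(1)$ by (1), while $R^0\le\log P+O(1)$ by Lemma 1. ∎

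**Example 1.** Let $n=K=2$, and let $h_1,h_2$ be unit vectors that are neither parallel nor orthogonal. Use matched beams, with power $\sqrt P$ for the receiver encoded last and $P-\sqrt P$ for the other. This is an NoE in which both rates are $\frac12\log P+O(1)$. Zero-forcing gives both receivers $\log P-O(1)$ under the same order. For large $P$, the NoE is therefore not Pareto-optimal.

In the dual sum power MAC each transmitter chooses only a power, so every division of $P$ is a GNE. The equal division has sum rate $2\log P-O(1)$. By Lemma 1, every GNE of the BC has sum rate at most $\log P+O(1)$. Theorems 5 and 6 of [1] thus do not hold for MIMO channels in general.

## IV. Efficiency under the Best Common Constraint

**Theorem 2.** Let $m=\min\{n,K,N\}$. Taking the supremum over all channels with these parameters and all $P>0$,

$$\mathcal H_m\ \le\ \sup\frac{C}{R^\star}\ \le\ 72\log m+116 .$$

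Sections IV-A to IV-D prove the upper bound, and Section IV-E proves the lower bound.

### A. A Price from the Dual MAC

Let $(U_k)$ attain the sum capacity in (1), and put $Z=I+\sum_kH_k^*U_kH_k$, so that $C=\log|Z|$. By the Karush–Kuhn–Tucker conditions, $\sum_k\operatorname{Tr}U_k=P$ and there is $\lambda>0$ with

$$H_kZ^{-1}H_k^*\preceq\lambda I,\qquad H_kZ^{-1}H_k^*U_k=\lambda U_k.\tag{6}$$

Diagonalize the $U_k$. This gives *streams* $i$, each with an owner $k(i)$, a unit eigenvector $u_i$ and a power $p_i>0$. With $h_i=H_{k(i)}^*u_i$, we have $Z-I=\sum_ip_ih_ih_i^*$ and $\sum_ip_i=P$.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Z-I$. Taking traces in (6) gives

$$\delta:=\lambda P=\sum_i\frac{\mu_i}{1+\mu_i}.$$

Let $d$ be the number of $\mu_i$ that are at least $1$. Put $a_i=\log\mu_i$ for $i\le d$, put $a_i=0$ for $i>d$, and let $a=\sum_ia_i$. For every $\mu\ge0$ we have $\log(1+\mu)-\log_+\mu\le\min\{\log2,\,2\mu/(1+\mu)\}$. Hence

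$$d\le2\delta,\qquad C\le a+2\delta,\qquad C\le a+n\log2.\tag{7}$$

The next lemma allows us to absorb any additive loss of order $\delta$.

**Lemma 2.** $R^\star\ge\delta/2$.

*Proof:* Take $M=Z^{-1}$, any order, and a common weight $r$. The quantity $\operatorname{Tr}(ZS)$ is continuous in $r$ and vanishes for small $r$. It tends to infinity with $r$, because the last-encoded receiver with a nonzero channel sees no interference. Choose $r$ so that $\operatorname{Tr}(ZS)=P$. The equilibrium is feasible since $Z\succeq I$.

Inequality (3) remains true with $S$ in place of $J_k+Q_k$. Evaluate it at the vector $Z^{-1/2}h_i$, with $k=k(i)$, and use (6). This gives

$$r\lambda\,u_i^*(I+H_kSH_k^*)^{-1}u_i\le1.$$

Since $u^*X^{-1}u\ge1/(u^*Xu)$ for a unit vector $u$, we get $r\lambda\le1+h_i^*Sh_i$. Multiply by $p_i$ and sum:

$$r\lambda P\le P+\operatorname{Tr}[(Z-I)S]\le2P .$$

Finally, $\log_+x\ge w(x)$ and (2) give $v_k\ge\operatorname{Tr}(ZQ_k)/r$. Therefore $\sum_kv_k\ge P/r\ge\lambda P/2$. ∎

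### B. A Price for a Given Set of Receivers

For $\tau>0$, replacing $H_k$ by $G_k=\sqrt{P/\tau}\,H_k$ and $P$ by $\tau$ only changes the unit of power. We use these units until the end of Section IV-D.

For a subspace $\mathcal W$ of the transmit space, let $A_k$ be the compression of $G_k^*G_k$ to $\mathcal W$. For a set $T$ of receivers, define

$$f_{\mathcal W}(T)=\log\Big|I+\sum_{k\in T}A_k\Big|,\qquad\Delta_{\mathcal W}(T)=\sum_{k\in T}\big[f_{\mathcal W}(T)-f_{\mathcal W}(T\setminus\{k\})\big].$$

**Lemma 3.** Suppose that the range $\mathcal V$ of $\sum_{k\in T}A_k$ is nonzero. There is a matrix $M$ supported on $\mathcal V$ with the following property. Give weight $1$ to the receivers in $T$ and exclude the others. Then, for every order, the price equilibrium satisfies

$$\operatorname{Tr}S<\dim\mathcal V,\qquad\sum_kv_k\ge\tfrac12\Delta_{\mathcal W}(T)-2\dim\mathcal V .$$

*Proof:* We work on $\mathcal V$, and all indices lie in $T$. Put

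$$Y=I+\sum_kA_k,\qquad B_k=Y^{-1/2}A_kY^{-1/2},\qquad\beta=\sum_k\operatorname{Tr}B_k .$$

Then $\sum_kB_k\prec I$, $\beta<\dim\mathcal V$, and $\Delta_{\mathcal W}(T)=-\sum_k\log|I-B_k|$. Define

$$\Omega_k=B_k(I-B_k)^{-1/2},\qquad\Omega=\sum_k\Omega_k,\qquad M=Y^{-1/2}\,\Omega\,Y^{-1/2}.$$

We first bound power and interference together. Since $w(x)\le x/4$, formula (2) gives $Q_j\preceq\frac14MA_jM$, whatever interference $j$ sees. Therefore

$$\operatorname{Tr}S+\sum_k\operatorname{Tr}(A_kJ_k)\le\sum_j\operatorname{Tr}[(Y-A_j)Q_j]\le\frac14\sum_j\big\|(I-B_j)^{1/2}\,\Omega\,B_j^{1/2}\big\|_F^2 .\tag{8}$$

Split $\Omega=\Omega_j+\Omega_{-j}$. The first part gives $(I-B_j)^{1/2}\Omega_jB_j^{1/2}=B_j^{3/2}$, and the squared norms of these matrices sum to at most $\beta$.

For the second part, write $\Omega_k=B_k^{1/2}V_k$ with $V_k=B_k^{1/2}(I-B_k)^{-1/2}$. The block row with blocks $B_k^{1/2}$ is a contraction, and so is $(I-B_j)^{1/2}$. Thus

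$$\sum_j\big\|(I-B_j)^{1/2}\Omega_{-j}B_j^{1/2}\big\|_F^2\le\sum_j\sum_{k\ne j}\operatorname{Tr}(V_k^2B_j)\le\sum_k\operatorname{Tr}[V_k^2(I-B_k)]=\beta .$$

The right side of (8) is consequently at most $\frac14(2\beta+2\beta)=\beta$. This proves the bound on the power.

We now bound the rates. Since $\Omega\succeq\Omega_k$,

$$\ell(G_kMG_k^*)\ge\ell\big(B_k^2(I-B_k)^{-1/2}\big).$$

For $0\le x<1$,

$$\log_+\frac{x^2}{\sqrt{1-x}}\ge-\tfrac12\log(1-x)-x .$$

Indeed, on $[0,\frac34]$ the right side is convex and is nonpositive at both endpoints. On $[\frac34,1)$ we have $2\log x+x>0$.

It follows that $\sum_k\ell(G_kMG_k^*)\ge\frac12\Delta_{\mathcal W}(T)-\beta$. By (4) and (8), interference lowers the sum rate by at most a further $\beta$. ∎

### C. Selecting the Receivers

Let $\mathcal E$ be the span of the top $d$ eigenvectors of $Z$. For $\mathcal W\subseteq\mathcal E$, let $\Gamma$ be the compression of $Z-I$ to $\mathcal W$. Then $\Gamma\succeq I$. Denote its eigenvalues by $\nu_1\ge\nu_2\ge\cdots$, with $\nu_i=1$ for $i>\dim\mathcal W$.

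Part (a) below is the Cauchy–Binet computation behind volume sampling [16]. Part (b) is a harmonic averaging argument of the kind used for potential games [15].

**Lemma 4.**

(a) For $1\le t\le\dim\mathcal W$, some set $T$ with $|T|\le t$ satisfies
$$f_{\mathcal W}(T)\ge\sum_{i\le t}\log\nu_i-\log(\tau^t/t!).$$

(b) If $|T|\le t$ and $0\le s<t$, there are $T',T''\subseteq T$ with $|T'|\le s$ and
$$f_{\mathcal W}(T)-f_{\mathcal W}(T')\le(\mathcal H_t-\mathcal H_s)\,\Delta_{\mathcal W}(T'').$$

(c) If $\tau=2\delta$ and $|T'|\le s$, then
$$f_{\mathcal W}(T')\le\sum_{i\le Ns}\log\nu_i+Ns .$$

*Proof:* (a) Let $g_i$ be the projection of $G_{k(i)}^*u_i$ onto $\mathcal W$, and let $q_i=\tau p_i/P$. Then $\Gamma=\sum_iq_ig_ig_i^*$ and $\sum_iq_i=\tau$. By the Cauchy–Binet formula, the $t$th elementary symmetric function of the eigenvalues of $\Gamma$ is

$$\sum_{|\mathcal I|=t}\Big(\prod_{i\in\mathcal I}q_i\Big)\det\operatorname{Gram}(g_i:i\in\mathcal I).$$

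This is at least $\nu_1\cdots\nu_t$, and it is at most $\tau^t/t!$ times the largest Gram determinant. Let $T$ be the set of owners of a maximizing $\mathcal I$. The vectors $u_i$ of one owner are orthonormal, so $\sum_{i\in\mathcal I}g_ig_i^*\preceq\sum_{k\in T}A_k$. The Gram determinant is therefore at most $\exp f_{\mathcal W}(T)$.

(b) Repeatedly delete the receiver whose removal lowers $f_{\mathcal W}$ least, until at most $s$ receivers remain. Call the remaining set $T'$. A deletion from a set of size $i$ lowers $f_{\mathcal W}$ by at most $1/i$ times the value of $\Delta_{\mathcal W}$ on that set. Let $T''$ be the set in this chain with the largest $\Delta_{\mathcal W}$.

(c) When $\tau=2\delta$, (6) gives $G_k^*G_k\preceq Z/2$. Hence $A_k\preceq(I+\Gamma)/2\preceq\Gamma$. The matrix $\Gamma^{-1/2}\big(\sum_{k\in T'}A_k\big)\Gamma^{-1/2}$ thus has rank and trace at most $Ns$. Write it as $VDV^*$, where $V$ has at most $Ns$ orthonormal columns and $D$ is positive diagonal. With $\Gamma'=V^*\Gamma V\succeq I$,

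$$\exp f_{\mathcal W}(T')=|I+D\Gamma'|=|\Gamma'|\,|\Gamma'^{-1}+D|\le|\Gamma'|\,|I+D|\le\mathrm e^{Ns}\prod_{i\le Ns}\nu_i .\qquad∎$$

### D. Proof of the Upper Bound

Set $\tau=2\delta$. By (7) and Lemma 2,

$$d\le\tau\le4R^\star,\qquad C\le a+\tau .\tag{9}$$

If $d=0$, then $a=0$ and we are done. Assume that $d\ge1$. For $1\le t\le\tau$ we will use

$$\log(\tau^t/t!)\le t\log(\mathrm e\tau/t)\le\min\{\tau,\,2\sqrt{t\tau}\}.\tag{10}$$

*1) The bound in terms of $n$ and $K$:* Apply Lemma 4(a) with $\mathcal W=\mathcal E$ and $t=d$. The resulting set has at most $\min\{n,K\}$ members. By Lemma 4(b) with $s=0$, some $T''$ satisfies

$$a-\tau\le\mathcal H_{\min\{n,K\}}\,\Delta_{\mathcal E}(T'').$$

The equilibrium of Lemma 3 is feasible because $d\le\tau$. Hence $\Delta_{\mathcal E}(T'')\le2R^\star+4d\le18R^\star$. Together with (9), this gives

$$C\le\big(18\,\mathcal H_{\min\{n,K\}}+8\big)R^\star\le\big(18\log\min\{n,K\}+26\big)R^\star .\tag{11}$$

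*2) Construction of groups:* Put $b=3N$. For $j\ge0$, let $\mathcal I_j$ be the set of integers in $(b^{j-1},b^j]$. Either the even or the odd values of $j$ carry at least half of $a=\sum_j\sum_{i\in\mathcal I_j}a_i$. Let $\mathcal J$ consist of the $j$ of that parity with $b^{j-1}<d$. Put $s_0=s_1=0$, and $s_j=b^{j-2}$ for $j\ge2$.

We process $j\in\mathcal J$ in increasing order, starting from $\mathcal W_j=\mathcal E$. At each step we choose a group $T_j$ of at most $b^j$ receivers. We let $\mathcal V_j\subseteq\mathcal W_j$ be the range of the sum of their matrices $A_k$, compressed to $\mathcal W_j$. The next subspace $\mathcal W_{j+2}$ is the orthogonal complement of $\mathcal V_j$ in $\mathcal W_j$. Since $\dim\mathcal V_j\le Nb^j$, the codimension $c_j$ of $\mathcal W_j$ in $\mathcal E$ satisfies $c_j\le2Ns_j<d$.

To choose $T_j$, apply Lemma 4(a) on $\mathcal W_j$ with $t_j=\min\{b^j,\dim\mathcal W_j\}$. Then apply Lemma 4(b) with $t=b^j$ and $s=s_j$, and take $T_j=T''$. We have $\mathcal H_{b^j}-\mathcal H_{s_j}\le2\log b$. Using Lemma 4(c) to bound $f_{\mathcal W_j}(T')$, we obtain

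$$2\log b\cdot\Delta_{\mathcal W_j}(T_j)\ge\sum_{Ns_j<i\le b^j}\log\nu_i-\eta_j,\qquad\eta_j=Ns_j+t_j\log(\mathrm e\tau/t_j).$$

Cauchy interlacing gives $\log\nu_i\ge a_{i+c_j}$. Also $Ns_j+c_j\le3Ns_j\le b^{j-1}$. The sum on the right is therefore at least $\sum_{i\in\mathcal I_j}a_i$.

We now add up the errors $\eta_j$.

- The terms $Ns_j\le b^{j-1}/3$ sum to at most $3d/8$.
- For the largest $j\in\mathcal J$, the second term is at most $\tau$ by (10).
- For the other $j$, we have $t_j\le b^j<\tau/3$, and successive values of $b^j$ differ by a factor of at least $9$. By (10), their second terms sum to at most $\sqrt3\,\tau$.

Thus $\sum_j\eta_j\le4\tau$, and

$$2\log(3N)\sum_{j\in\mathcal J}\Delta_{\mathcal W_j}(T_j)\ge\frac a2-4\tau .\tag{12}$$

Discard from $T_j$ any receiver whose channel vanishes on $\mathcal W_j$. This changes neither $\Delta_{\mathcal W_j}(T_j)$ nor $\mathcal V_j$. The channels of $T_j$ vanish on every later subspace $\mathcal W_i$, so the groups are now disjoint.

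*3) One price for all groups:* Let $M_j$, supported on $\mathcal V_j$, be given by Lemma 3 for $T_j$. Take $M_j=0$ if $T_j$ is empty. For $\varepsilon>0$, set

$$M=\sum_{j\in\mathcal J}\varepsilon^{-j}M_j,\qquad r_k=\varepsilon^{j}\quad(k\in T_j).$$

Exclude all other receivers, and encode the groups in increasing order of $j$. In the limit $\varepsilon\to0$, this price imitates the successive nulling of zero-forcing dirty paper coding [12], as we now show.

The subspaces $\mathcal V_i$ are mutually orthogonal. For $k\in T_j$ we may therefore use

$$\Phi=\sum_{i\in\mathcal J}\varepsilon^{(j-i)/2}M_i^{1/2}$$

in (2). The terms with $i>j$ are annihilated by $G_k$. Hence $F_k$ and $w(F_k)$ vanish on the corresponding subspaces, and those terms can be deleted from $\Phi$. What remains tends to $M_j^{1/2}$ as $\varepsilon\to0$.

Formula (2) is continuous in $\Phi$ and $J_k$. By induction from the receiver encoded last, the equilibrium converges. In the limit, every $k\in T_j$ responds to $M_j$ with weight $1$ and transmits in $\mathcal V_j$. Its channel does not see the groups $i>j$, and dirty paper coding removes the groups $i<j$. Each group therefore plays the equilibrium of Lemma 3.

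Unless all groups are empty, in which case $S=0$, the limiting power is strictly less than $\sum_j\dim\mathcal V_j\le d\le\tau$. The equilibrium is thus feasible for small $\varepsilon$, and

$$R^\star\ge\frac12\sum_j\Delta_{\mathcal W_j}(T_j)-2d .$$

By (9), $\sum_j\Delta_{\mathcal W_j}(T_j)\le18R^\star$. Combining this with (9) and (12),

$$C\le\big(72\log(3N)+36\big)R^\star\le(72\log N+116)R^\star .$$

This and (11) prove the upper bound of Theorem 2. ∎

### E. Proof of the Lower Bound

Let $(c_{ik})$ be a fixed real $m\times m$ matrix all of whose square submatrices are nonsingular, for example the Cauchy matrix $c_{ik}=1/(i+k)$. For $\rho\ge1$, consider the channel with $m$ transmit antennas and $m$ receivers given by

$$h_k=\big(\rho^{1/(2i)}c_{ik}\big)_{i=1}^m,\qquad H_k=(I+h_kh_k^*)^{1/2},\qquad P=1 .$$

Each receiver has one strong mode, and its other modes have unit gain. The latter carry almost no rate, but they prevent the regulator from making any direction very cheap.

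**Proposition 2.** For this channel, $C\ge\mathcal H_m\log\rho-O(1)$ and $R^\star\le\log\rho+O(1)$, where the constants do not depend on $\rho$.

*Proof:* Taking $U_k=h_kh_k^*/(m\|h_k\|^2)$ in (1) gives

$$C\ge\log\Big|\frac1m\sum_kh_kh_k^*\Big|=\mathcal H_m\log\rho-O(1).$$

Now consider any feasible price equilibrium. We may assume $M\ne0$. Only the products $r_kM$ matter, so we scale to $\|M\|=1$. Put $N_k=(I+h_kh_k^*)^{-1}$. Then $H_k^*(I+H_kXH_k^*)^{-1}H_k=(N_k+X)^{-1}$. Condition (3) gives $r_kM\preceq N_k+J_k+Q_k\preceq2I$, so

$$r_k\le2 .$$

*1) Rates as lengths of intervals:* Put

$$\kappa_k=h_k^*Mh_k,\qquad\sigma_k=\frac{r_k\kappa_k}{1+h_k^*J_kh_k}.$$

If $X\succeq0$ and $\operatorname{Tr}X\le1$, the determinant

$$|I+H_kXH_k^*|=|I+X|\,\big(1+h_k^*X(I+X)^{-1}h_k\big)$$

lies between $\frac12(1+h_k^*Xh_k)$ and $\mathrm e\,(1+h_k^*Xh_k)$. Since $Q_k\preceq r_kM$, we get $v_k\le\log(1+\sigma_k)+2$.

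Call $k$ *strong* if $\sigma_k>16m^2$. To a strong receiver attach the unit vector $e_k=M^{1/2}h_k/\sqrt{\kappa_k}$ and the interval

$$\mathcal L_k=\Big[\log\frac{r_k}{\sigma_k},\ \log\frac{r_k}{16m^2}\Big)\subseteq[-\log\kappa_k,\,0).$$

The sum rate is at most the total length of these intervals plus $O(1)$. We may assume that some receiver is strong.

*2) Overlapping intervals force nearly orthogonal vectors:* Let $j\prec k$ be strong, with $|e_j^*e_k|\ge1/(2m)$. We show that $\mathcal L_j$ and $\mathcal L_k$ are disjoint.

Write $F_j=\Psi^*\Psi$ with $\Psi=(N_j+J_j)^{-1/2}(r_jM)^{1/2}$. Then $e_j=\Psi^*y$ for

$$y=(N_j+J_j)^{1/2}h_j/\sqrt{r_j\kappa_j}.$$

Since $h_j^*N_jh_j\le1$, we have $\|y\|^2\le1/\sigma_j$. Put $X=w(F_j)$, so that $0\preceq X\preceq I$. The inequality $x(1-w(x))\le1$ gives $\Psi(I-X)\Psi^*\preceq I$. Hence

$$\|(I-X)e_j\|^2\le e_j^*(I-X)e_j\le\|y\|^2<\frac1{16m^2}.$$

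It follows that $\|Xe_k\|\ge|e_j^*Xe_k|\ge1/(4m)$, and so

$$h_k^*J_kh_k\ge h_k^*Q_jh_k=r_j\kappa_k\,e_k^*Xe_k\ge\frac{r_j\kappa_k}{16m^2}.$$

Therefore $r_k/\sigma_k\ge r_j/(16m^2)$, and the intervals are disjoint.

*3) Many nearly orthogonal vectors force small gains:* Let $t$ be the largest number of intervals with a common point, and let $T$ be a set of $t$ such receivers. By step 2 and Gershgorin's theorem, the Gram matrix of $(e_k)_{k\in T}$ is at least $I/2$.

Let $\phi_i$ be $\rho^{1/(2i)}$ times the $i$th column of $M^{1/2}$. Then $M^{1/2}h_k=\sum_ic_{ik}\phi_i$, and $\|\phi_i\|^2\le\rho^{1/t}$ for $i\ge t$. Choose a unit vector $(\alpha_k)_{k\in T}$ with $\sum_{k\in T}\alpha_kc_{ik}=0$ for all $i<t$. It can be chosen to depend only on $T$. All its entries are nonzero, because the minors of order $t-1$ are nonzero. Then

$$\frac12\sum_{k\in T}|\alpha_k|^2\kappa_k\le\Big\|\sum_{k\in T}\alpha_kM^{1/2}h_k\Big\|^2=O(\rho^{1/t}).$$

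So $\kappa_k=O(\rho^{1/t})$ for $k\in T$. Now solve the $t$ equations $M^{1/2}h_k=\sum_ic_{ik}\phi_i$, $k\in T$, for $\phi_1,\dots,\phi_t$. This shows that $\|\phi_i\|^2=O(\rho^{1/t})$ for every $i$, and hence that $\kappa_k=O(\rho^{1/t})$ for every $k$.

All the intervals thus lie in one interval of length $\frac1t\log\rho+O(1)$, and no point is covered more than $t$ times. Their total length is at most $\log\rho+O(1)$. Proposition 1 completes the proof. ∎

For general $n,K,N\ge m$, add zero columns to the $H_k$ and add receivers with zero channels. This leaves $C$ unchanged. By (2), the upper left $m\times m$ blocks of a price equilibrium form the price equilibrium for the corresponding block of $M$. So $R^\star$ does not increase. Letting $\rho\to\infty$ completes the proof of Theorem 2. ∎

## V. The Exact Constant at Large Capacity

Lemma 3 tolerates some interference and gives up a factor of two. At the cost of an additive term, the interference can be removed altogether. The orthogonality condition used below also appears in coordinated beamforming [19]. Here we must in addition make every unwanted mode unprofitable.

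**Theorem 3.** For every channel and every $P>0$,

$$R^\star\ge\frac{C}{\mathcal H_{\min\{n,K\}}}-6n\log(17n).$$

Consequently, for fixed $n$, $K$ and $N\ge\min\{n,K\}$,

$$\lim_{c\to\infty}\ \sup_{\text{channels and powers with }C\ge c}\ \frac C{R^\star}=\mathcal H_{\min\{n,K\}} .$$

*Proof:* The second statement follows from the first and Proposition 2. For the first, use the units of Section IV-B with $\tau=1$. By (7) we may assume that $d\ge1$. Lemma 4(a), Lemma 4(b) and (7) give a set $T$ with $|T|\le\min\{n,K\}$ and

$$\Delta:=\Delta_{\mathcal E}(T)\ge\frac C{\mathcal H_{\min\{n,K\}}}-n\log2 .\tag{13}$$

We work on $\mathcal E$, with $Y$ and $B_k$ defined as in Lemma 3.

*1) Approximate beams:* Let $\sigma^2$ run over the generalized eigenvalues of the pairs $(A_k,\,Y-A_k)$, $k\in T$. The numbers $x=\sigma^2/(1+\sigma^2)$ are the eigenvalues of the $B_k$. Hence $\sum x\le n$ and $\Delta=\sum\log(1+\sigma^2)$.

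Let the columns of $W_k$ be the generalized eigenvectors with $\sigma\ge6n$, normalized so that

$$W_k^*(Y-A_k)W_k=I,\qquad G_kW_k=V_kD_k .$$

Here $V_k$ has orthonormal columns and $D_k\succeq6nI$ is diagonal. Exclude the receivers that have no such column. Every retained column has $x\ge\frac12$, so the matrix $W=[W_k]_k$ has $s\le2n$ columns.

A discarded eigenvalue has $\log(1+\sigma^2)\le2x\log(37n^2)$, because $(1+y)\log(1+y)/y$ is increasing. A retained one has $\log(1+\sigma^{-2})\le2x\log(37n^2)$. Therefore

$$\sum_k\log|D_k^2|\ge\Delta-2n\log(37n^2).\tag{14}$$

If $s=0$, the theorem follows from (13) and (14), so assume that $s\ge1$.

Let $E_k$ be the inclusion of the $k$th block of coordinates into $\mathbb C^s$, and let $\Pi_k=I-E_kE_k^*$. The normalization gives $\|W_j\|\le1$, and $\|G_kW_j\|\le1$ for $j\ne k$. Thus

$$G_kW=V_kD_kE_k^*+\Xi_k,\qquad\Xi_k=G_kW\Pi_k,\qquad\|\Xi_k\|\le\sqrt n .$$

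*2) Exact orthogonality:* Consider the compact convex set of tuples $(X_k)$, with $X_k$ of the same size as $E_k^*$, such that $X_kE_k=0$ and $\|X_k\|\le4\sqrt n$. For such a tuple, put

$$\Theta=I+\sum_kE_kD_k^{-1}X_k,\qquad\tilde V_k=V_k+\Xi_k\Theta E_kD_k^{-1}.$$

Then $\|\Theta\|\le2$ and $\|\tilde V_k-V_k\|\le\frac13$. Direct multiplication gives

$$G_kW\Theta E_k=\tilde V_kD_k,\qquad G_kW\Theta\Pi_k=V_kX_k+\Xi_k\Theta\Pi_k .\tag{15}$$

The continuous map

$$(X_k)\longmapsto\big(-(\tilde V_k^*V_k)^{-1}\tilde V_k^*\,\Xi_k\Theta\Pi_k\big)$$

sends the set into itself, since each image has norm at most $\frac32\cdot\frac43\cdot2\sqrt n=4\sqrt n$. By Brouwer's theorem it has a fixed point. At that point the two matrices in (15) have orthogonal ranges, and the second has norm at most $6\sqrt n$.

*3) The equilibrium:* Take $\Phi=W\Theta/(6\sqrt n)$ and $M=\Phi\Phi^*$, with unit weights and any order. Put $O_k=G_k\Phi E_k$. The matrix $G_k\Phi\Pi_k$ is a contraction whose range is orthogonal to that of $O_k$.

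We claim that each $w(F_k)$ in (2) is supported on block $k$. Suppose that this holds for all $j\prec k$. Then $G_kJ_kG_k^*$ annihilates the range of $O_k$. So $F_k$ is block diagonal, equal to $O_k^*O_k$ on block $k$ and at most $I$ on its complement. The claim follows by induction.

Hence $S\preceq M$, and $\operatorname{Tr}M\le4s/(36n)<1$, so the equilibrium is feasible. The singular values of $\tilde V_k$ are at least $\frac23$, and $v_k\ge\log|O_k^*O_k|$. This gives

$$\sum_kv_k\ge\sum_k\log|D_k^2|-2n\log(81n).$$

Combine this with (13) and (14). The total loss is

$$n\log2+2n\log(37n^2)+2n\log(81n)\le6n\log(17n).\qquad∎$$

## VI. Weighted Sum Rates

We now show that the guarantee of Theorem 2 does not extend to the whole capacity region.

**Theorem 4.** Fix $n\ge2$. The supremum of $C_\gamma/R^\star_\gamma$ over all $K$, all $\gamma$, all channels and all powers equals $n$, already with single-antenna receivers.

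*Proof:* Theorem 1 gives the upper bound. For the lower bound, take $L\ge2$ groups of $n$ unit vectors each, with two properties:

1. Each group is a basis of $\mathbb C^n$.
2. Whenever a pair $u,u'$ of distinct members is chosen from each of $n^2$ different groups, the $n^2$ matrices $u'u^*$ form a basis of $\mathbb C^{n\times n}$.

Before normalization, each requirement is the nonvanishing of a nonzero polynomial in the real and imaginary parts of the vectors. Generic vectors therefore satisfy both.

By the second property and compactness, there is $\theta>0$ such that, for every $M\succeq0$ with $\|M\|=1$, fewer than $n^2$ groups contain a pair with $|u^*Mu'|^2<\theta$. In every other group, the vectors $e_k$ of Section III are defined and satisfy $|e_j^*e_k|^2\ge\theta$.

Let $P=1$. Give the receivers of group $p\in\{1,\dots,L\}$ the channels $h=\rho^{L^p/2}u$ and the weight $\gamma=L^{-p}$, and let $\rho\to\infty$. Equal powers in (1) give

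$$C_\gamma\ge\sum_{p=1}^L(L^{-p}-L^{-p-1})\,nL^p\log\rho-O(1)=n(L-1)\log\rho-O(1).$$

In a feasible price equilibrium, an exceptional group contributes at most $n\log\rho+O(1)$ to the weighted sum, by the single-user bound. Every other group contributes at most $\log\rho+O(1)$, by Lemma 1. Hence

$$R^\star_\gamma\le(L+n^3)\log\rho+O(1).$$

Let $\rho\to\infty$ and then $L\to\infty$. ∎

### Discussion

- The regulator uses full channel knowledge and may exclude receivers through their weights. We make no claim about the complexity of computing the price, since Lemma 4(a) selects a subset of maximal volume.
- The lower bounds concern constraints on the total covariance. They do not apply to constraints that assign a different matrix to each receiver, as in [10].
- The numerical constants in Theorem 2 have not been optimized. The exact constant at large capacity is not determined here when $N<\min\{n,K\}$.

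## VII. Conclusions

Selfish receivers that share only a power budget can lose the entire multiplexing gain of the BC, even when the dual MAC game retains it. A regulator who knows the channels can recover the sum capacity to within a factor of order $1+\log\min\{n,K,N\}$ by choosing the common constraint, the weights and the encoding order. No such choice has a better worst-case order. When $N\ge\min\{n,K\}$, the worst-case factor at large capacity is exactly $\mathcal H_{\min\{n,K\}}$. For weighted sum rates with arbitrarily many receivers, a common constraint cannot improve the worst-case factor $n$.

## References

[1] S. Yerramalli, R. Jain, and U. Mitra, "Broadcast channel games: Equilibrium characterization and a MIMO MAC-BC game duality," arXiv:1305.4703, 2013.

[2] S. Yerramalli, R. Jain, and U. Mitra, "A game theoretic model for the Gaussian broadcast channel," arXiv:1203.3210, 2012.

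[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, 1965.

[4] J. B. Krawczyk and M. Tidball, "How to use Rosen's normalised equilibrium to enforce a socially desirable Pareto efficient solution," in *Proc. 15th Int. Conf. Computing in Economics and Finance*, 2009.

[5] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[6] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[7] L. Lai and H. El Gamal, "The water-filling game in fading multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[8] E. V. Belmega, S. Lasaulce, M. Debbah, M. Jungers, and J. Dumont, "Power allocation games in wireless networks of multi-antenna terminals," *Telecommunication Systems*, vol. 47, 2011.

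[9] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[10] A. Liu, Y. Liu, H. Xiang, and W. Luo, "Duality, polite water-filling, and optimization for MIMO B-MAC interference networks and iTree networks," arXiv:1004.2484, 2010.

[11] N. Jindal and A. Goldsmith, "Dirty-paper coding versus TDMA for MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 5, 2005.

[12] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[13] S. Alaei, J. Hartline, R. Niazadeh, E. Pountourakis, and Y. Yuan, "Optimal auctions vs. anonymous pricing," arXiv:1507.02615, 2015.

[14] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," in *Proc. ACM STOC*, 2008.

[15] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden, "The price of stability for network design with fair cost allocation," *SIAM J. Comput.*, vol. 38, no. 4, 2008.

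[16] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[18] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[19] C.-B. Chae, D. Mazzarese, N. Jindal, and R. W. Heath, Jr., "Coordinated beamforming with limited feedback in the MIMO broadcast channel," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 8, 2008.
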